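\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\etaA}{\eta_{\rm A}}
\newcommand{\etaP}{\eta_{\rm P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Market Structure and Optimal Incentives in Renewable Investments:\\ When Do Several Firms Beat One?}
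\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare market structures in the linear-quadratic model of A\"id, Kemper and Touzi, where a regulator contracts on the drift and volatility of energy production and all utilities are exponential. We allow any number of plants and firms, and compute the regulator's second-best value over all contracts. Fix the quadratic investment costs, the risk aversions and the total reservation level. Several firms do at least as well as a single firm, for all values of the other parameters, if and only if no congestion cost links plants of different firms and no firm is more risk averse than the single one. We also characterize the reverse comparison and, for a common risk aversion, the comparison of any two structures. The published claim that two specialized firms always do at least as well as one equally risk-averse firm fails at short horizons for every nonzero congestion coefficient $\eps$. For small $\eps>0$ and no depreciation, it holds exactly on an interval of horizons whose ends are of order $\eps$ and $\sqrt{\log(1/\eps)/\eps}$. It holds strictly, at every congestion level, for two or more firms that each operate a scaled copy of both technologies and bear only their own congestion.
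\end{abstract}

\noindent\textit{JEL classification:} C72, D86, L22, Q28.

\noindent\textit{Keywords:} Principal-Multi-Agent Problem, Volatility Control, Market Structure, Risk Sharing, Congestion, Renewable Energy.

\section{Introduction}

This paper asks how the ownership of power plants affects what a regulator can achieve through incentive contracts. The regulator wants more renewable production, less emissive production and less intermittency. She observes output but not effort. She may face one utility that owns every plant, or several producers that share the plants between them.

\cite{AKT} study this question in a continuous-time model with one conventional and one renewable technology, whose investment costs are coupled by a congestion coefficient $\eps$. Their market structure theorem states that, for a common risk aversion, two specialized firms give the regulator at least the value of one integrated firm. They restrict the two-firm problem to a class of contracts whose optimality they leave open. They also point to unequal risk aversions, and to firms investing in both technologies, as cases not covered.

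We determine when such a comparison holds, for any number of plants and firms. The theorem of \cite{AKT} cannot be extended as it stands, because it is false when $\eps\neq0$. We replace it by necessary and sufficient conditions, which contain its valid case $\eps=0$.

Dividing a firm has two effects. It adds a party who can bear production risk, which helps the regulator. It can also turn internal congestion into an externality, which she can correct only through risky payments. Theorem~\ref{thm:order} weighs these effects over all horizons, social values, depreciation rates, linear costs and volatility parameters, for a given total reservation level. Several firms dominate one exactly when no congestion crosses the boundary of a firm and none of them is more risk averse than the single firm. One firm dominates several exactly when its risk tolerance is at least their total tolerance, to which the regulator's tolerance must be added if some congestion crosses a boundary. For a common risk aversion, one structure dominates another exactly when it cuts the same congestion links and has at least as many firms. As a consequence, diversified firms that bear only their own congestion do beat an equally risk-averse single firm (Corollary~\ref{cor:div}).

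Theorem~\ref{thm:window} returns to the original two-firm model with fixed parameters. For every $\eps\ne0$, the single firm is strictly better at short horizons. For $\eps>0$ and no depreciation, it is also strictly better at long horizons. If in addition $\eps$ is small, the two firms win on exactly one interval of horizons, and we give equivalents of both endpoints. Section~\ref{sec:num} has an example in which the single firm wins at every horizon. All of this requires an upper bound on the multi-firm value over all contracts, which Proposition~\ref{prop:value} provides.

The optimality of linear contracts under exponential utility goes back to \cite{HM87}. Our contracts have the form introduced by \cite{San} and \cite{CPT}, and used for electricity by \cite{APT} and \cite{AKT}. Several agents with drift control are treated by \cite{KSS} and \cite{EP}. For one agent with volatility control, \cite{CH} and \cite{CHPT} bound the value by holding the quadratic variation fixed. We borrow this idea, and apply it directly to an arbitrary Nash equilibrium.

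The economic effects also have a history. The addition of risk tolerances is due to \cite{Wil}, and \cite{BPT} study cross-payments as a way to share risk with a risk-averse principal. In static linear models, \cite{HM90} and \cite{Itoh} compare separate agents with a coalition acting as one agent; our sufficient condition for a single firm to dominate when there is no externality is of that type. \cite{HM91} and \cite{BRR} study the assignment of tasks. We know of no earlier characterization of dominance between market structures in the present model, and of no earlier correction of the comparison theorem.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. Section~\ref{sec:solution} solves the contracting problem. Section~\ref{sec:num} gives two numerical cases and Section~\ref{sec:conc} concludes. The comparison theorems are proved in the Appendix.

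\section{Market structures with several plants and firms}\label{sec:model}

\subsection{Controlled dynamics and cost of effort}

There are $d$ plants, indexed by $i\in I=\{1,\dots,d\}$. Their production $X$ is the canonical process of $C([0,T],\R^d)$, with filtration $\mathbb F=(\Fc_t)$ and given initial value $X_0$. An effort is an $\mathbb F$-progressive process $\nu=(a,b)$, with investment rates $a^i\in\R$ and volatilities $b^i\in B_i:=(0,\sigma_{i,1}]\times(0,\sigma_{i,2}]$. Plant $i$ bears the costs
\[
g_i(a)=l_ia_i+\tfrac12a_i(Ga)_i,\qquad
\phi_i(b^i)=\sum_{n=1,2}\Phi_{i,n}\big((b^{i,n})^{-2}-\sigma_{i,n}^{-2}\big).
\]
Here $l_i,\sigma_{i,n},\Phi_{i,n}>0$ and $G$ is symmetric positive definite. Its off-diagonal entries are the congestion coefficients. We write $g_S=\sum_{i\in S}g_i$ for $S\subset I$, and $g=g_I$.

A \emph{response} is a pair $(\P,\nu)$ of a probability measure and an effort such that $\int_0^T\big(|a_t|^2+\sum_i\phi_i(b^i_t)\big)\dd t<\infty$, $\P$-a.s., and the processes
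\[
M^i_t:=X^i_t-X^i_0-\int_0^t(a^i_r-\delta_iX^i_r)\dd r
\]
are $\P$-martingales with $\dd\langle M^i,M^j\rangle_t=\mathbf 1_{\{i=j\}}s^i_t\,\dd t$, where $s^i_t:=|b^i_t|^2$. The depreciation rates satisfy $\delta_i\ge0$. This is the weak form of $\dd X^i=(a^i-\delta_iX^i)\dd t+b^i\cdot\dd W^i$ with independent Brownian motions.

\subsection{Regulator facing several producers}

A \emph{market structure} is a partition $\Pi$ of $I$ into firms $S$, each with a risk aversion $\eta_S>0$ and a reservation certainty equivalent $R_S$. The regulator, indexed by ${\rm P}$, has risk aversion $\etaP>0$. A contract is any family $\xi=(\xi_S)_{S\in\Pi}$ of real $\Fc_T$-measurable payments. The payoffs are
\begin{align*}
\Psi_S&=\xi_S+\sum_{i\in S}\int_0^T\big(pX^i_t-g_i(a_t)-\phi_i(b^i_t)\big)\dd t,\\
\Psi_{\rm P}&=-\sum_{S\in\Pi}\xi_S+\sum_{i\in I}\int_0^T(k_i-p)X^i_t\,\dd t-\frac h2\Big\langle\sum_{i\in I}X^i\Big\rangle_T,
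\end{align*}
with energy price $p\in\R$, social values $k\in\R^d$ and volatility cost $h>0$. Each player $n\in\Pi\cup\{{\rm P}\}$ maximizes the certainty equivalent $J_n=-\eta_n^{-1}\log\E^\P[\ee^{-\eta_n\Psi_n}]$.

\begin{Definition}
A response $(\P,\nu)$ is a Nash equilibrium for $\xi$ if no firm $S$ obtains a larger $J_S$ from a response $(\P',\nu')$ with $\nu'^j=\nu^j$ for all $j\notin S$. The second-best value $v^\Pi$ is the supremum of $J_{\rm P}$ over all contracts and their Nash equilibria, subject to $J_S\ge R_S$ for all $S$.
\end{Definition}

We write ${\rm m}$ for the structure with a single firm, whose risk aversion is $\etaA$. The total $R=\sum_SR_S$ will only be subtracted from the value. \emph{All comparisons below are made with the same $R$.}

The model of \cite{AKT} is the case
\begin{equation}\label{eq:AKT}
d=2,\qquad G=\begin{pmatrix}q_1&\eps\\ \eps&q_2\end{pmatrix},\qquad k_1<0<k_2,
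\end{equation}
with the structures ${\rm m}$ and ${\rm c}=\{\{1\},\{2\}\}$. Their technical restrictions on contracts and responses do not change the values; see Remark~\ref{rem:adm}.

\section{Main results}\label{sec:results}

Fix a structure $\Pi$. We add a superscript to the following objects when several structures are involved. The \emph{externality matrix} $E$ is defined by
\[
E_{ij}=\tfrac12G_{ij}\ \text{ if $i$ and $j$ belong to different firms},\qquad E_{ij}=0\ \text{ otherwise}.
\]
The matrix $G-E$ is the average of $G$ and its block-diagonal part, so it is positive definite. The private marginal costs are $y(a):=l+(G-E)a$, in the sense that
\begin{equation}\label{eq:marg}
g_S(a+\alpha)=g_S(a)+y(a)\cdot\alpha+\tfrac12\alpha\cdot G\alpha\qquad\text{if $\alpha$ is supported in $S\in\Pi$.}
\end{equation}
For a plant $i$ of firm $S$, set
\[
\eta_i:=\eta_S,\qquad \frac1{\bar\eta}:=\frac1\etaP+\sum_{S'\in\Pi}\frac1{\eta_{S'}},\qquad
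\frac1{\rho_i}:=\frac1{\bar\eta}-\frac1{\eta_i}.
\]
Thus $1/\rho_i$ is the total risk tolerance of the players who do not own plant $i$. The cost of risk is described by
\[
F_i(r):=\min_{b\in B_i}\Big\{\phi_i(b)+\tfrac12(h+r)|b|^2\Big\},\qquad
r_i(w_i,u_i):=\eta_i(w_i-u_i)^2+\rho_iu_i^2,
\]
and $\Lambda(w,u):=\sum_iF_i(r_i(w_i,u_i))$. The minimizer $b_i(r)$ in $F_i(r)$ has components $(2\Phi_{i,n}/(h+r))^{1/4}\wedge\sigma_{i,n}$. We put $\kappa_i:=\sum_n\sqrt{2\Phi_{i,n}}$. Finally, let
\begin{equation}\label{eq:H}
w_i(\tau):=k_i\int_0^\tau\ee^{-\delta_ir}\dd r,\qquad
H(w):=\max_{a\in\R^d}\big\{w\cdot a-g(a)-\Lambda(w,w-y(a))\big\}.
\end{equation}

\begin{Proposition}[Second-best value]\label{prop:value}
For every market structure,
\[
v^\Pi=w(T)\cdot X_0-R+\int_0^TH^\Pi(w(\tau))\,\dd\tau .
\]
The value is attained by the contract \eqref{eq:contract}, whose payment rates are deterministic and Lipschitz in time.
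\end{Proposition}

\noindent{\bf Proof}: See Section~\ref{sec:solution}.

\medskip

The contract \eqref{eq:contract} has the restricted form used by \cite{AKT}. Their lower bound on the two-firm value is therefore the value itself.

To compare structures, let $a^*=G^{-1}(w-l)$ and substitute $x=(G-E)(a^*-a)$ in \eqref{eq:H}. Then $w-y(a)=Ea^*+x$, and $H(w)=\frac12a^*\cdot Ga^*-L(w)$, where
\begin{equation}\label{eq:L}
\begin{gathered}
L(w):=\min_{x\in\R^d}\Big\{\tfrac12x\cdot K^{-1}x+\Lambda(w,e+x)\Big\},\\
e:=EG^{-1}(w-l),\qquad K:=(G-E)G^{-1}(G-E).
\end{gathered}
\end{equation}
Only the loss $L$ depends on the structure. Hence
\begin{equation}\label{eq:diff}
v^{\Pi'}-v^\Pi=\int_0^T\big(L^\Pi-L^{\Pi'}\big)(w(\tau))\,\dd\tau .
\end{equation}

Fix $G$ and all risk aversions. We say that $\Pi'$ \emph{dominates} $\Pi$ if $v^{\Pi'}\ge v^\Pi$ for all values of $T,k,\delta,l,h,\sigma,\Phi$ allowed in Section~\ref{sec:model}.

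\begin{Theorem}[Market structure comparison]\label{thm:order}
Let $\Pi$ and $\Pi'$ be any market structures.
\begin{enumerate}[\upshape(i)]
\item $\Pi$ dominates the single firm if and only if
\[
E^\Pi=0\qquad\text{and}\qquad\max_{S\in\Pi}\eta_S\le\etaA .
\]
In that case $v^\Pi>v^{\rm m}$ whenever $|\Pi|\ge2$ and $k\neq0$.
\item The single firm dominates $\Pi$ if and only if
\[
\frac1\etaA\ \ge\ \sum_{S\in\Pi}\frac1{\eta_S}+\frac{\mathbf 1_{\{E^\Pi\ne0\}}}{\etaP}.
\]
\item Suppose all firms of $\Pi$ and $\Pi'$ have the same risk aversion. Then $\Pi'$ dominates $\Pi$ if and only if $E^{\Pi'}=E^\Pi$ and $|\Pi'|\ge|\Pi|$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof}: See Appendix~\ref{app:order}.

\medskip

Part (i) puts no restriction on congestion inside a firm. This lets us treat firms that invest in both technologies. Start from \eqref{eq:AKT} and take shares $\lambda_1,\dots,\lambda_N>0$ with sum one. Firm $n$ owns one plant of each technology, with parameters
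\[
G/\lambda_n,\qquad \lambda_n\sigma^2,\qquad\lambda_n^2\Phi,\qquad\lambda_nX_0
\]
in place of $G,\sigma^2,\Phi,X_0$, and with unchanged $l,k,\delta$. There is no congestion between firms, and each plant's production is observed. With this scaling, a fraction $\lambda_n$ of given drifts and variances costs the fraction $\lambda_n$ of the original cost.

\begin{Corollary}[Diversified firms]\label{cor:div}
Suppose these $N$ firms all have risk aversion $\etaA$. The regulator's value equals the single-firm value of \eqref{eq:AKT} with $\etaP$ replaced by $\big(1/\etaP+(N-1)/\etaA\big)^{-1}$. It is strictly increasing in $N$, for every horizon and every $\eps$ with $\eps^2<q_1q_2$.
\end{Corollary}

\noindent{\bf Proof}: See Appendix~\ref{app:order}.

\medskip

For two specialized firms with $\eta_1=\eta_2=\etaA$ and $\eps\ne0$, neither structure dominates. The next result locates the changes of ranking when the other parameters are fixed.

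\begin{Theorem}[Two specialized firms]\label{thm:window}
In the model \eqref{eq:AKT}, let $\eta_1=\eta_2=\etaA=\eta$ and $\Delta_\eps(T):=v^{\rm c}-v^{\rm m}$.
\begin{enumerate}[\upshape(i)]
\item If $\eps=0$, then $\Delta_\eps(T)>0$ for all $T>0$. If $\eps\ne0$, then $\Delta_\eps(T)/T$ has a strictly negative limit as $T\to0$. If $\eps>0$ and $\delta_1=\delta_2=0$, then $\Delta_\eps(T)/T^2$ has a strictly negative limit as $T\to\infty$.
\item Assume either $\delta_1=\delta_2=0$ or $\delta_1,\delta_2>0$. For all sufficiently small $\eps>0$, there are $0<T_-<T_+\le\infty$ such that $\Delta_\eps>0$ on $(T_-,T_+)$, and $\Delta_\eps<0$ on $(0,T_-)\cup(T_+,\infty)$. As $\eps\downarrow0$,
\[
T_-\sim t_*\eps,
\]
where $t_*$ is the only positive zero of $t\mapsto\int_0^t\pi$, for the quadratic polynomial $\pi$ in \eqref{eq:pi}. If $\delta_1,\delta_2>0$, then $T_+=\infty$. If $\delta_1=\delta_2=0$, then
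\[
T_+^2\ \sim\ \frac{\etaP^2}{\eta+\etaP}\;
\frac{\kappa_1^3q_1^2/|k_1|+\kappa_2^3q_2^2/|k_2|}{\kappa_1|k_2|/q_2+\kappa_2|k_1|/q_1}\;
\frac{\log(1/\eps)}{\eps}.
\]
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof}: See Appendix~\ref{app:window}.

\medskip

The two reversals have different causes. Near maturity there is almost no risk to share. A fully insured single firm then invests almost efficiently, while two fully insured firms ignore part of the congestion. Far from maturity and without depreciation, the firms reduce volatility so much that the gain from sharing risk fades. Conventional capacity is being removed while renewable capacity is added, so each firm lowers the other's cost. Neither takes this into account, and both need stronger, riskier incentives.

\begin{Remark}
The comparison theorem of \cite{AKT} includes the case of equal total reservation levels, so Theorem~\ref{thm:window} contradicts it. Their proof (Appendix A.3 of the revised preprint) matches the risk terms of the two structures by using the single firm's own payment rates and zero cross-payments. It then adjusts the cross-payments to match the investments. However, equilibrium investment does not depend on the cross-payments. For $\eps=0$ no adjustment is needed, and their argument gives $v^{\rm c}\ge v^{\rm m}$.
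\end{Remark}

\section{Solution of the regulator's problem}\label{sec:solution}

We prove Proposition~\ref{prop:value}. Write $\bar w_t=w(T-t)$, and let $v$ be the claimed value. Under any response, It\^o's formula for $\bar w_t\cdot X_t$ shows that the payoffs add up to
\begin{equation}\label{eq:surplus}
\Psi_{\rm P}+\sum_S\Psi_S=\Sigma_T,\qquad
\Sigma_t:=\bar w_0\cdot X_0+\int_0^tf_r\,\dd r+\int_0^t\bar w_r\cdot\dd M_r,
\end{equation}
where $f:=\bar w\cdot a-g(a)-\sum_i\big(\phi_i(b^i)+\frac h2s^i\big)$. We write $\Ec$ for the stochastic exponential. Since the $s^i$ are bounded, $\Ec(\int\psi\cdot\dd M)$ is a martingale for every bounded progressive $\psi$.

\subsection{The Contract}\label{ssec:contract}

By Lemma~\ref{lem:loss}, the maximizer $\hat a_t$ in $H(\bar w_t)$ is unique and Lipschitz in $t$. Set $\hat u=\bar w-y(\hat a)$, $\hat r^i=r_i(\bar w^i,\hat u^i)$ and $\hat b^i=b_i(\hat r^i)$. For each player $n$ and each firm $S$, define the payment rates
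\[
z^{n,i}=\begin{cases}y_i(\hat a)&\text{if $n$ owns plant $i$},\\ \rho_i\hat u^i/\eta_n&\text{otherwise},\end{cases}
\qquad\gamma^{S,i}=-(h+\hat r^i)\mathbf 1_{\{i\in S\}}.
\]
Summing over all players, including the regulator, gives
\begin{equation}\label{eq:share}
\sum_nz^{n,i}=\bar w^i,\qquad\sum_n\eta_n(z^{n,i})^2=\hat r^i .
\end{equation}
Let $\Hc^S_t(a,b)=z^S_t\cdot a-g_S(a)+\sum_{i\in S}\big(\frac12\gamma^{S,i}_t|b^i|^2-\phi_i(b^i)\big)$ and $\hat\nu=(\hat a,\hat b)$. The contract is
\begin{align}
\xi_S=R_S&+\sum_{i\in I}\int_0^T\Big\{z^{S,i}_t(\dd X^i_t+\delta_iX^i_t\dd t)+\tfrac12\big(\gamma^{S,i}_t+\eta_S(z^{S,i}_t)^2\big)\dd\langle X^i\rangle_t\Big\}\nonumber\\
&-\int_0^T\Big\{p\sum_{i\in S}X^i_t+\Hc^S_t(\hat\nu_t)\Big\}\dd t.\label{eq:contract}
\end{align}
It is a function of the path, by integration by parts and the pathwise construction of quadratic variation \citep{Kar}. Under any response,
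\[
\ee^{-\eta_S\Psi_S}=\ee^{-\eta_SR_S}\,\Ec\Big(-\eta_S\int z^S\cdot\dd M\Big)_T
\exp\Big(\eta_S\int_0^T\big(\Hc^S_t(\hat\nu_t)-\Hc^S_t(\nu_t)\big)\dd t\Big).
\]
If the other firms follow $\hat\nu$, the last integrand is nonnegative, by \eqref{eq:marg} and the definition of $b_i$. Hence $J_S\le R_S$, with equality for $\nu=\hat\nu$. So $\hat\nu$, with its Gaussian law $\hat\P$, is a Nash equilibrium that meets the participation constraints.

By \eqref{eq:surplus} and \eqref{eq:share}, under $\hat\P$ the payoff $\Psi_{\rm P}$ is a constant plus $\int_0^Tz^{\rm P}\cdot\dd M$. Therefore
\[
J_{\rm P}=\bar w_0\cdot X_0-R+\int_0^T\Big(f_t-\tfrac12\sum_i|\hat b^i_t|^2\hat r^i_t\Big)\dd t=v .
\]

\subsection{Optimality among all contracts}\label{ssec:upper}

Take any contract and any Nash equilibrium $(\P,\nu)$ with $J_S\ge R_S$ for all $S$. We show that $J_{\rm P}\le v$, and may assume $J_{\rm P}>-\infty$. We work with the usual augmentation of $\mathbb F$ under $\P$.

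For each player, define $Y^n$ by $\ee^{-\eta_nY^n_t}=\E[\ee^{-\eta_n\Psi_n}\mid\Fc_t]$, a strictly positive c\`adl\`ag martingale. Decomposing its stochastic logarithm along the continuous martingale $M$ gives
\[
\ee^{-\eta_nY^n}=\ee^{-\eta_nY^n_0}\,\Ec\Big(-\eta_n\int Z^n\cdot\dd M\Big)\Ec(N^n).
\]
Here $N^n$ is a local martingale, null at zero, with jumps greater than $-1$ and $[N^n,M^i]=0$ for all $i$. We choose an $\mathbb F$-predictable version of $Z^n$. The process $A^n:=\eta_n^{-1}(N^n-\log\Ec(N^n))$ is nondecreasing, and
\begin{equation}\label{eq:Y}
\dd Y^n=Z^n\cdot\dd M+\frac{\eta_n}2\sum_is^i(Z^{n,i})^2\dd t-\frac{\dd N^n}{\eta_n}+\dd A^n .
\end{equation}

\medskip\noindent\emph{Step 1: $Z^{S,i}=y_i(a)$, $\dd t\otimes\dd\P$-a.e., for $i\in S$.}
Let $\chi(x)=(x\wedge1)\vee(-1)$, and set
\[
\psi^i=\lambda\chi\big(Z^{S,i}-y_i(a)\big)\mathbf 1_{\{i\in S\}},\qquad\alpha^i=s^i\psi^i .
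\]
Choose the constant $\lambda>0$ so that $\lambda\|G\|s^i\le1$ for all $i$. Since $\chi(x)^2\le x\chi(x)$, we have $0\le\alpha\cdot G\alpha\le\alpha\cdot(Z^S-y(a))$. By Girsanov's theorem, the effort $(a+\alpha,b)$ and the measure with density $\Ec(\int\psi\cdot\dd M)_T$ form a deviation of firm $S$. Let $J_S'$ be its certainty equivalent.

Let $\Q^S$ have $\P$-density proportional to $\ee^{-\eta_S\Psi_S}$. Under $\Q^S$, the processes $\tilde M^i=M^i+\eta_S\int s^iZ^{S,i}\dd t$ are local martingales with the same brackets as $M$. By \eqref{eq:marg},
\[
\ee^{-\eta_S(J_S'-J_S)}=\E^{\Q^S}\Big[\Ec\Big(\int\psi\cdot\dd\tilde M\Big)_T
\exp\Big(\eta_S\int_0^T\big(\alpha\cdot(y(a)-Z^S)+\tfrac12\alpha\cdot G\alpha\big)\dd t\Big)\Big].
\]
The left side is at least one, by equilibrium. The stochastic exponential is positive with mean one. The last exponent is at most $-\frac{\eta_S}2\int_0^T\alpha\cdot(Z^S-y(a))\dd t\le0$. Hence $\alpha\cdot(Z^S-y(a))=0$ a.e., which proves the claim because $s^i>0$.

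\medskip\noindent\emph{Step 2: an a priori bound.} Define
\[
\Upsilon_t:=\sum_nY^n_t-\Sigma_t-\int_t^TH(\bar w_r)\dd r,\qquad\text{so that }\Upsilon_T=0 .
\]
The process $f$ is bounded above by a constant, and each $\Psi_n^-$ is integrable. By \eqref{eq:surplus}, each $\Psi_n$ and $\int_0^T|f_t|\dd t$ are then integrable. Jensen's inequality gives $\sum_nY^n_t\le\E[\Sigma_T\mid\Fc_t]\le\Sigma_t+C$. Thus $\Upsilon$ is bounded above by a constant.

\medskip\noindent\emph{Step 3: $\Upsilon_0\le0$.} Put $\zeta=\sum_nZ^n-\bar w$ and $u=\bar w-y(a)$. By \eqref{eq:Y},
\[
\dd\Upsilon=\zeta\cdot\dd M+\mu\,\dd t+\sum_n\Big(\dd A^n-\frac{\dd N^n}{\eta_n}\Big),\qquad
\mu:=H(\bar w)-f+\frac12\sum_{i,n}s^i\eta_n(Z^{n,i})^2 .
\]
By Step 1, the $Z^{n,i}$ of the players who do not own plant $i$ add up to $u^i+\zeta^i$. The Cauchy--Schwarz inequality yields
\[
\sum_n\eta_n(Z^{n,i})^2\ge\eta_iy_i(a)^2+\rho_i(u^i+\zeta^i)^2\ge r_i(\bar w^i,u^i)+2\rho_iu^i\zeta^i .
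\]
The definitions of $F_i$ and $H$ now give $\mu\ge\sum_is^i\rho_iu^i\zeta^i$. Also, $g$ grows quadratically, so there is a constant $\bar a$ such that $\mu\ge H(\bar w)-f\ge0$ when $|a|\ge\bar a$. Hence
\[
\mu\ge\sum_is^i\beta^i\zeta^i,\qquad\text{where }\beta^i:=\rho_iu^i\mathbf 1_{\{|a|<\bar a\}}\text{ is bounded.}
\]
Let $\Q$ have density $\Ec(-\int\beta\cdot\dd M)_T$. Under $\Q$, the processes $M^i+\int s^i\beta^i\dd t$ and $N^n$ are local martingales. So $\Upsilon\ge\Upsilon_0+\tilde N$ for a $\Q$-local martingale $\tilde N$ null at zero. By Step 2, $\mathbf 1_{\{\Upsilon_0>0\}}\tilde N$ is bounded above, hence a submartingale. Therefore
\[
0\le\E^\Q\big[\mathbf 1_{\{\Upsilon_0>0\}}\tilde N_T\big]\le-\E^\Q[\Upsilon_0^+].
\]
This proves $\Upsilon_0\le0$ a.s., that is, $\sum_nY^n_0\le v+R$. Jensen's inequality gives $J_n\le\E[Y^n_0]$. Thus $J_{\rm P}\le v+R-\sum_SJ_S\le v$.\hfill$\Box$

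\begin{Remark}\label{rem:adm}
\cite{AKT} keep only responses for which the drift $a$ can be removed by a Girsanov transformation. The response $\hat\nu$ has this property, and the deviation in Step 1 preserves it. The proof is therefore unaffected.

They also require exponential moments of the contract, uniformly over responses. This does not change the value, because bounded contracts approach it. Indeed, consider the business-as-usual rates
\[
z^{S,i}_t=\mathbf 1_{\{i\in S\}}\,p\int_0^{T-t}\ee^{-\delta_ir}\dd r,\qquad\gamma^{S,i}=-\eta_S(z^{S,i})^2,
\]
with the effort at which each firm maximizes its $\Hc^S$. For these, \eqref{eq:contract} is constant. Let $\Xi^S_t$ be the difference between the integrals in \eqref{eq:contract}, up to time $t$, for the optimal and the business-as-usual data. Switch from the former data to the latter at the first time $\tau_m$ at which $\max_S|\Xi^S|$ reaches $m$.

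The resulting payment is a constant plus $\Xi^S_{\tau_m\wedge T}$, so it is bounded. The argument of Section~\ref{ssec:contract} shows that the switched effort is an equilibrium with $J_S=R_S$. All rates and costs are bounded uniformly in $m$, so $\ee^{-\etaP\Psi_{\rm P}}$ is bounded in $L^2$. Since $\hat\P(\tau_m<T)\to0$, we get $J_{\rm P}\to v$.
\end{Remark}

\section{Numerical Findings}\label{sec:num}

Both cases below belong to the model \eqref{eq:AKT} and can be checked by hand.

\subsection{A single firm that wins at every horizon}

Take $q_1=q_2=2$, $\eps=1$, $l=(6,6)$ and $k=(-1,1)$. Let $\sigma_{i,n}^2=\frac12$, and let $h$, all $\delta_i$, all $\Phi_{i,n}$ and all risk aversions equal one. Then $w(\tau)=(1-\ee^{-\tau})(-1,1)$, and $F_i(r)=\frac12(1+r)$ for $r\le7$.

For the single firm, $e=0$, $\rho_i=1$ and $K=G$. For the two firms, $e=-\frac12w-(1,1)$ and $\rho_i=\frac12$. Their matrix $K$ has eigenvalue $\frac94$ on $(-1,1)$ and $\frac{25}{12}$ on $(1,1)$. Minimizing \eqref{eq:L} with $\frac12(1+r)$ in place of $F_i(r)$ gives
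\[
L^{\rm m}=1+\tfrac13|w|^2,\qquad L^{\rm c}=1+\tfrac25|w|^2+\tfrac4{11}.
\]
As $|w|^2\le2$, these values force $r_i<3$ at the minimizers. They are therefore local minimizers of the true objectives, and global ones by convexity. By \eqref{eq:diff},
\[
v^{\rm c}-v^{\rm m}=-\frac4{11}\,T-\frac2{15}\int_0^T(1-\ee^{-\tau})^2\dd\tau<0\qquad\text{for all }T>0 .
\]

\subsection{The reference case of A\"id, Kemper and Touzi}

We take the entries of their parameter tables as printed, without their conversion of units. The ones needed are $q=(1,2)$, $\eps=\frac14$, $l=(100,200)$, $k=(-1,800)$, $\delta=0$, $\eta=\etaP=10^{-3}$, $h=50^4$, $\Phi_{2,\cdot}=(5000^4,6000^4)$ and $\sigma_{2,\cdot}=(500,100)$.

We apply \eqref{eq:L2}, with $\bar\eta^{\rm m}=\eta/2$, $\bar\eta^{\rm c}=\eta/3$ and $\theta^{\rm c}_i=\frac23$. For $\tau\le10$, we have $F_2'\ge12000$ on $[0,\eta w_2^2/2]$. Hence $F_2(\eta w_2^2/2)-F_2(\eta w_2^2/3)\ge2w_2^2$. Moreover, $K^{\rm c}={\rm diag}(q)+EG^{-1}E$ has eigenvalues at least one, and $|\frac23w-e|\le0.81|w|+32$. It follows that $L^{\rm m}-L^{\rm c}\ge w_2^2-1024$. Thus $v^{\rm c}>v^{\rm m}$ for $0.1\le T\le10$. Their ranking is correct for these entries at their horizon $T=10$, although it reverses for very short and very long horizons.

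\section{Conclusion}\label{sec:conc}

In this model, additional firms help the regulator by sharing risk. For a common risk aversion, dividing a firm is beneficial for all parameter values exactly when the division cuts no congestion link. Division into scaled copies with their own congestion has this property. Division by technology does not, unless $\eps=0$.

The analysis uses independent shocks, a fixed energy price and the regulator's preferred equilibrium. The upper bound holds for every equilibrium, so the cases where the single firm wins do not depend on that selection. We have not characterized dominance between two multi-firm structures with unequal risk aversions.

\appendix

\section{Detailed computations for Section~\ref{sec:results}}

\subsection{The loss function}

Let $\theta_i=\eta_i/(\eta_i+\rho_i)$ and $\Theta={\rm diag}(\theta_i)$.

\begin{Lemma}\label{lem:loss}
\begin{enumerate}[\upshape(a)]
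\item The derivative $F_i'$ is positive and Lipschitz, and $F_i(r)-\kappa_i\sqrt{h+r}$ is constant for large $r$. Replacing $(\sigma_{i,n}^2,\Phi_{i,n})_{n=1,2}$ by $(\lambda\sigma_{i,n}^2,\lambda^2\Phi_{i,n})_{n=1,2}$ multiplies $F_i$ and $\kappa_i$ by $\lambda$.
\item $\Lambda$ is convex, its gradient is locally Lipschitz, and $|\nabla_u\Lambda(w,u)|\le C\min(1,|w|+|u|)$.
\item For any positive definite $K$ and any $e$, the minimum in \eqref{eq:L} is attained at a unique $\hat x$. It is locally Lipschitz in $(w,e)$, and $|\hat x|\le2\|K\|\,|\nabla_u\Lambda(w,e)|$.
\item Uniformly in $(w,l)$,
\begin{equation}\label{eq:L1}
L(w)=\sum_i\kappa_i\sqrt{r_i(w_i,e_i)}+O(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:L2}
0\le L(w)-\sum_iF_i(\bar\eta w_i^2)\le\tfrac12(\Theta w-e)\cdot K^{-1}(\Theta w-e),
\end{equation}
and the first inequality is strict unless $e=\Theta w$.
\end{enumerate}
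\end{Lemma}

\begin{proof}
Part (a) follows from the formula for $b_i(r)$, the identity $F_i'(r)=\frac12|b_i(r)|^2$ and $h>0$.

For (b), the derivative of $x\mapsto F_i(x^2)$ on $[0,\infty)$ is
\[
\sum_{n=1,2}\min\Big(\frac{x\sqrt{2\Phi_{i,n}}}{\sqrt{h+x^2}},\ x\sigma_{i,n}^2\Big).
\]
It is nonnegative, nondecreasing and at most $C\min(1,x)$. Since $\sqrt{r_i}$ is a norm on $\R^2$, this gives convexity and the gradient bound. Regularity follows from (a).

For (c), the objective is strongly convex in $x$ with locally Lipschitz gradient. This gives existence, uniqueness and local Lipschitz dependence. Comparison with $x=0$ and convexity give
\[
\tfrac12\hat x\cdot K^{-1}\hat x\le\Lambda(w,e)-\Lambda(w,e+\hat x)\le|\nabla_u\Lambda(w,e)|\,|\hat x| .
\]

For (d), parts (b) and (c) show that $L(w)-\Lambda(w,e)$ is bounded. By (a), so is $F_i(r)-\kappa_i\sqrt r$. This proves \eqref{eq:L1}. Next,
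\begin{equation}\label{eq:square}
r_i(w_i,u_i)=\bar\eta w_i^2+(\eta_i+\rho_i)(u_i-\theta_iw_i)^2 .
\end{equation}
This gives the lower bound in \eqref{eq:L2}, where equality requires $\hat x=0$ and $e=\Theta w$. The choice $x=\Theta w-e$ gives the upper bound.
\end{proof}

\subsection{Comparison of arbitrary market structures}\label{app:order}

\begin{Lemma}\label{lem:nec}
If $\Pi'$ dominates $\Pi$, then $\bar\eta'\le\bar\eta$ and
\begin{equation}\label{eq:nec}
r_i'\big(x,(E'a)_i\big)\le r_i\big(x,(Ea)_i\big)\qquad\text{for all }i\in I,\ x\in\R,\ a\in\R^d .
\end{equation}
Here primes refer to $\Pi'$.
\end{Lemma}

\begin{proof}
Given $w\in\R^d$, take $k=w$ and all $\delta_i=1$. Divide \eqref{eq:diff} by $T$ and let $T\to\infty$. This gives $L^{\Pi'}(w)\le L^\Pi(w)$, for all $w$ and all positive $l,h,\sigma,\Phi$.

Take $w=(1,\dots,1)$ and multiply all $F_i$ by $\lambda$, as in Lemma~\ref{lem:loss}(a). The right side of \eqref{eq:L2} does not depend on $\lambda$. Letting $\lambda\to\infty$ gives $\sum_iF_i(\bar\eta')\le\sum_iF_i(\bar\eta)$, so $\bar\eta'\le\bar\eta$.

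Now take $w$ and $a$ such that $l:=w-Ga$ has positive entries. Multiply $(w,l)$ by a factor tending to infinity. By \eqref{eq:L1},
\[
\sum_i\kappa_i\sqrt{r_i'(w_i,(E'a)_i)}\le\sum_i\kappa_i\sqrt{r_i(w_i,(Ea)_i)} .
\]
The $\kappa_i$ are arbitrary positive numbers, so the inequality holds term by term. Taking $w_i=x$ and the other coordinates of $w$ large proves \eqref{eq:nec} when $x>(Ga)_i$. Both sides of \eqref{eq:nec} are even and continuous in $(x,a)$, so it holds everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For the single firm, $E=0$, $K=G$, $e=0$ and $\rho_i=\etaP$.

(i) If $\Pi$ dominates ${\rm m}$, then \eqref{eq:nec} reads
\[
\eta_i\big(x-(Ea)_i\big)^2+\rho_i(Ea)_i^2\le\etaA x^2 .
\]
Taking $x=0$ gives $E=0$, and then $\eta_i\le\etaA$.

Conversely, under these conditions both structures have $K=G$ and $e=0$. Since $\rho_i\le\etaP$, we have $\Lambda^\Pi\le\Lambda^{\rm m}$, and so $L^\Pi\le L^{\rm m}$. Suppose $|\Pi|\ge2$ and $w\ne0$. Then $\rho_i<\etaP$ for all $i$. The single firm's minimizer $\hat x$ is nonzero, because $\nabla_u\Lambda^{\rm m}(w,0)\ne0$. Hence $\Lambda^\Pi(w,\hat x)<\Lambda^{\rm m}(w,\hat x)$ and $L^\Pi(w)<L^{\rm m}(w)$. If $k\ne0$, this applies to $w(\tau)$ for all $\tau>0$.

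(ii) Suppose ${\rm m}$ dominates $\Pi$. The inequality $\bar\eta^{\rm m}\le\bar\eta^\Pi$ means $1/\etaA\ge\sum_S1/\eta_S$. If $E\ne0$, choose $i$ and $a$ with $(Ea)_i=\theta_i$. Then \eqref{eq:nec} with $x=1$ and \eqref{eq:square} give $\etaA\le\bar\eta^\Pi$, which is the stated condition.

Conversely, if $\etaA\le\bar\eta^\Pi$, the choice $x=0$ in \eqref{eq:L} and \eqref{eq:L2} give
\[
L^{\rm m}(w)\le\sum_iF_i(\etaA w_i^2)\le\sum_iF_i(\bar\eta^\Pi w_i^2)\le L^\Pi(w).
\]
It remains to treat $E=0$ with $1/\etaA\ge\sum_S1/\eta_S$. Let $x$ be the minimizer for $\Pi$, and put $\tilde x_i=\rho_ix_i/\etaP$. The factors $\rho_i/\etaP$ lie in $(0,1]$ and are constant on each firm. As $G^{-1}$ is block diagonal, $\tilde x\cdot G^{-1}\tilde x\le x\cdot G^{-1}x$. Fix $i$. Set $z^n=w_i-x_i$ for its owner and $z^n=\rho_ix_i/\eta_n$ for the other players. Then $z^{\rm P}=\tilde x_i$ and $\sum_Sz^S=w_i-\tilde x_i$. By the Cauchy--Schwarz inequality,
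\[
r_i^\Pi(w_i,x_i)=\sum_n\eta_n(z^n)^2\ge\etaP\tilde x_i^2+\frac{(w_i-\tilde x_i)^2}{\sum_S1/\eta_S}\ge r_i^{\rm m}(w_i,\tilde x_i).
\]
Using $\tilde x$ for the single firm gives $L^{\rm m}\le L^\Pi$.

(iii) With a common risk aversion $\eta$, the terms $\eta x^2$ cancel in \eqref{eq:nec}. What remains is affine in $x$, so its slope must vanish. Thus $E'=E$. The condition $\bar\eta'\le\bar\eta$ means $|\Pi'|\ge|\Pi|$. Conversely, under these conditions $K$ and $e$ coincide and $\rho_i'\le\rho_i$. Hence $L^{\Pi'}\le L^\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Here $E=0$, and $1/\rho_i=1/\etaP+(N-1)/\etaA$ for every plant. Both $\frac12a^*\cdot Ga^*$ and \eqref{eq:L} split over firms. On the block of firm $n$, the inverse cost matrix is $\lambda_nG^{-1}$ and the risk costs are $\lambda_nF_i$. This block therefore contributes $\lambda_n$ times the single-firm function $H$, with $\rho_i$ in place of $\etaP$. Summing over $n$ proves the formula. Since $\rho_i$ strictly decreases with $N$, strict monotonicity follows as in part (i) above.
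\end{proof}

\subsection{Two specialized firms}\label{app:window}

We prove Theorem~\ref{thm:window}. Write $j$ for the plant other than $i$. For the two firms,
\[
\rho_1=\rho_2=\rho:=\frac{\eta\etaP}{\eta+\etaP},\qquad E=\frac\eps2\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $D_\eps(\tau)=(L^{\rm m}-L^{\rm c})(w(\tau))$. This function is continuous and $\Delta_\eps(T)=\int_0^TD_\eps$.

\medskip\noindent{\bf Proof of (i).} The proof of Theorem~\ref{thm:order}(i) shows that $D_0>0$ on $(0,\infty)$. If $\eps\ne0$, then $E$ is invertible, so $e=-EG^{-1}l\ne0$ at $w=0$. By \eqref{eq:L2}, $L^{\rm c}(0)>\sum_iF_i(0)=L^{\rm m}(0)$. Thus $\Delta_\eps(T)/T\to D_\eps(0)<0$.

Let $\eps>0$ and $\delta=0$, so that $w(\tau)=k\tau$. The vector $G^{-1}k$ is a positive multiple of $(q_2k_1-\eps k_2,\ q_1k_2-\eps k_1)$, whose signs are $(-,+)$. Hence $\bar e:=EG^{-1}k$ satisfies $\bar e_ik_i<0$ for $i=1,2$. By \eqref{eq:L1},
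\[
D_\eps(\tau)=-\tau\sum_i\kappa_i\Big(\sqrt{\eta(k_i-\bar e_i)^2+\rho\bar e_i^2}-\sqrt\eta\,|k_i|\Big)+O(1).
\]
Each term of the sum is positive, which gives the last claim.

\medskip\noindent{\bf Proof of (ii).} All constants below are independent of $\tau$ and of small $\eps>0$. We write $w=w(\tau)$.

\medskip\noindent\emph{Step 1: separation of the plants.} For $\varrho\in\{\rho,\etaP\}$, define
\[
\ell_\varrho(w,e)=\sum_i\min_{x\in\R}\Big\{\frac{x^2}{2q_i}+F_i\big(\eta(w_i-e_i-x)^2+\varrho(e_i+x)^2\big)\Big\}.
\]
This is \eqref{eq:L} with $K={\rm diag}(q)$. For the two firms,
\begin{equation}\label{eq:e}
e_i=\frac{\eps(w_j-l_j)}{2q_j}+O\big(\eps^2(1+|w|)\big).
\end{equation}
Put $\omega=\min(1,|w|+\eps)$. By Lemma~\ref{lem:loss}(b) and (c), the minimizers in $L^{\rm m}(w)$, $L^{\rm c}(w)$ and $\ell_\varrho(w,te)$, $0\le t\le1$, are $O(\omega)$. In both structures $K^{-1}={\rm diag}(q)^{-1}+O(\eps)$. Therefore
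\begin{equation}\label{eq:D1}
D_\eps(\tau)=\ell_{\etaP}(w,0)-\ell_\rho(w,e)+O(\eps\omega^2).
\end{equation}
By the envelope theorem, $\nabla_e\ell_\rho$ equals $\nabla_u\Lambda^{\rm c}$ at the optimal $u$. It is $O(\omega)$ on the segment from $0$ to $e$. Since $|e|\le C\eps(1+|w|)$, we get
\begin{equation}\label{eq:D2}
|D_\eps(\tau)-D_0(\tau)|\le C\eps(|w|+\eps).
\end{equation}

\medskip\noindent\emph{Step 2: short horizons.} Define the quadratic forms
\[
m_{i,\varrho}(w_i,e_i)=\min_{x\in\R}\Big\{\frac{x^2}{2q_i}+F_i'(0)\big(\eta(w_i-e_i-x)^2+\varrho(e_i+x)^2\big)\Big\}
\]
and the polynomial
\begin{equation}\label{eq:pi}
\pi(t)=\sum_{i=1,2}\Big\{m_{i,\etaP}(k_it,0)-m_{i,\rho}\Big(k_it,-\frac{l_j}{2q_j}\Big)\Big\}.
\end{equation}
We have $\pi(0)<0$. The leading coefficient $\pi_2$ is positive, because $\rho<\etaP$ and the minimizer in $m_{i,\etaP}(k_i,0)$ is nonzero. So $\pi$ has one positive zero $t_0$, and $\int_0^t\pi$ has one positive zero $t_*>t_0$. Both functions change sign there from negative to positive.

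Since $F_i(r)=F_i(0)+F_i'(0)r+O(r^2)$ and all minimizers are $O(|w|+|e|)$,
\[
\ell_\varrho(w,e)=\sum_i\big(F_i(0)+m_{i,\varrho}(w_i,e_i)\big)+O\big((|w|+|e|)^4\big).
\]
Combine this with $w(\tau)=k\tau+O(\tau^2)$, \eqref{eq:e} and \eqref{eq:D1}. We obtain $D_0(\tau)\sim\pi_2\tau^2$ as $\tau\to0$. We also obtain, locally uniformly in $t\ge0$ as $\eps\downarrow0$,
\[
\eps^{-2}D_\eps(\eps t)\to\pi(t),\qquad\eps^{-3}\Delta_\eps(\eps t)\to\int_0^t\pi .
\]
Fix $0<t_1<t_0<t_2<t_*<C_1$. For small $\eps$, we have $D_\eps<0$ on $[0,\eps t_1]$ and $\Delta_\eps<0$ on $[\eps t_1,\eps t_2]$. Also $D_\eps>0$ on $[\eps t_2,\eps C_1]$ and $\Delta_\eps(\eps C_1)>0$. Hence $\Delta_\eps$ has exactly one zero $T_-$ in $(0,\eps C_1]$. It passes there from negative to positive, and $T_-/\eps\to t_*$. The constant $C_1$ may be taken as large as needed.

\medskip\noindent\emph{Step 3: positive depreciation.} If $\delta_1,\delta_2>0$, then $|w|\le C\min(1,\tau)$, and $w(\tau)$ has a nonzero limit at infinity. The function $D_0$ is positive, behaves like $\pi_2\tau^2$ at zero, and has a positive limit at infinity. So $D_0\ge c\min(1,\tau)^2$ for some $c>0$. By \eqref{eq:D2}, $D_\eps>0$ on $[\eps C_1,\infty)$ for $C_1$ large and $\eps$ small. Thus $T_+=\infty$.

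\medskip\noindent\emph{Step 4: expansion without depreciation.} Let $\delta=0$ and $\tau\ge\tau_0$, with $\tau_0$ large. The optimal points $u$ of Step 1 satisfy $|u_i|\le C(1+\eps\tau)\le|w_i|/2$. At such points, $F_i(r)$ is $\kappa_i\sqrt{h+r}$ up to a constant. Uniformly for bounded $x$,
\[
\sqrt{h+\eta(w_i-x)^2+\varrho x^2}=\sqrt\eta\,\big(|w_i|-x\sgn k_i\big)+\frac{h+\varrho x^2}{2\sqrt\eta\,|w_i|}+O(\tau^{-2}).
\]
Multiply by $\kappa_i$, add $x^2/(2q_i)$ and minimize. Both the exact and the approximate minimizers are bounded. Up to $O(\tau^{-2})$, the only term of the minimum that depends on $\varrho$ is
\[
-\frac{\kappa_i^2\eta}2\Big(\frac1{q_i}+\frac{\kappa_i\varrho}{\sqrt\eta\,|w_i|}\Big)^{-1}
=-\frac{\kappa_i^2\eta q_i}2+\frac{\kappa_i^3q_i^2\sqrt\eta\,\varrho}{2|w_i|}+O(\tau^{-2}).
\]
Consequently
\begin{equation}\label{eq:D0}
D_0(\tau)=\frac{\mathsf A}\tau+O(\tau^{-2}),\qquad
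\mathsf A:=\frac{\sqrt\eta}2(\etaP-\rho)\sum_i\frac{\kappa_i^3q_i^2}{|k_i|}.
\end{equation}
On the segment from $0$ to $e$,
\[
\partial_{e_i}\ell_\rho=\kappa_i\frac{\rho u_i-\eta(w_i-u_i)}{\sqrt{h+\eta(w_i-u_i)^2+\rho u_i^2}}
=-\kappa_i\sqrt\eta\,\sgn k_i+O(\eps+\tau^{-1}).
\]
Integrate along this segment, using \eqref{eq:e} and $k_1k_2<0$. With \eqref{eq:D1} and \eqref{eq:D0}, this gives
\begin{equation}\label{eq:D3}
D_\eps(\tau)=\frac{\mathsf A}\tau-\mathsf B\eps\tau+O\big(\tau^{-2}+\eps+\eps^2\tau\big),\qquad
\mathsf B:=\frac{\sqrt\eta}2\sum_i\frac{\kappa_i|k_j|}{q_j}.
\end{equation}
Hence, for $T\ge\tau_0$,
\begin{equation}\label{eq:D4}
\Delta_\eps(T)=\mathsf A\log T-\tfrac12\mathsf B\eps T^2+O\big(1+\eps T+\eps^2T^2\big).
\end{equation}

\medskip\noindent\emph{Step 5: the second zero.} Positivity of $D_0$, Step 2 and \eqref{eq:D0} give $D_0\ge c\min(\tau^2,\tau^{-1})$. Choose $C_1,C_2$ large and $c_1>0$ small. For small $\eps$:
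\begin{itemize}
\item $D_\eps>0$ on $[C_1\eps,\ c_1\eps^{-1/2}]$, by \eqref{eq:D2};
\item $\Delta_\eps\ge\frac{\mathsf A}2\log(1/\eps)-C>0$ on $[c_1\eps^{-1/2},\ C_2\eps^{-1/2}]$, by \eqref{eq:D4};
\item $D_\eps(\tau)\le-\frac12\mathsf B\eps\tau$ for $\tau\ge C_2\eps^{-1/2}$, by \eqref{eq:D3}.
\end{itemize}
So $\Delta_\eps$ has exactly one zero $T_+$ beyond $T_-$, and is negative after it. Finally, for fixed $x>0$, \eqref{eq:D4} gives
\[
\frac{\Delta_\eps\big(\sqrt{x\log(1/\eps)/\eps}\,\big)}{\log(1/\eps)}\longrightarrow\frac{\mathsf A-\mathsf Bx}2 .
\]
Therefore $T_+^2\sim(\mathsf A/\mathsf B)\log(1/\eps)/\eps$. Since $\etaP-\rho=\etaP^2/(\eta+\etaP)$, this is the stated equivalent.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[A\"id et~al.(2025)]{AKT}
A\"id, R., Kemper, A. and Touzi, N. (2025). A principal--agent model for optimal incentives in renewable investments. \emph{International Journal of Theoretical and Applied Finance} 28(1--2). Preprint arXiv:2302.12167.

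\bibitem[A\"id et~al.(2022)]{APT}
A\"id, R., Possama\"i, D. and Touzi, N. (2022). Optimal electricity demand response contracting with responsiveness incentives. \emph{Mathematics of Operations Research} 47(3).

\bibitem[Ben~Tahar et~al.(2026)]{BPT}
Ben Tahar, I., Possama\"i, D. and Tan, X. (2026). Optimal incentive scheme for ESG disclosure. arXiv:2604.24344.

\bibitem[Besanko et~al.(2005)]{BRR}
Besanko, D., R\'egibeau, P. and Rockett, K.~E. (2005). A multi-task principal-agent approach to organizational form. \emph{Journal of Industrial Economics} 53(4).

\bibitem[Chiusolo and Hubert(2024)]{CH}
Chiusolo, A. and Hubert, E. (2024). A new approach to principal--agent problems with volatility control. arXiv:2407.09471.

\bibitem[Chiusolo et~al.(2026)]{CHPT}
Chiusolo, A., Hubert, E., Possama\"i, D. and Touzi, N. (2026). Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039.

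\bibitem[Cvitani\'c et~al.(2018)]{CPT}
Cvitani\'c, J., Possama\"i, D. and Touzi, N. (2018). Dynamic programming approach to principal--agent problems. \emph{Finance and Stochastics} 22(1).

\bibitem[\'Elie and Possama\"i(2019)]{EP}
\'Elie, R. and Possama\"i, D. (2019). Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization} 57(2).

\bibitem[Holmstr\"om and Milgrom(1987)]{HM87}
Holmstr\"om, B. and Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55(2).

\bibitem[Holmstr\"om and Milgrom(1990)]{HM90}
Holmstr\"om, B. and Milgrom, P. (1990). Regulating trade among agents. \emph{Journal of Institutional and Theoretical Economics} 146(1).

\bibitem[Holmstr\"om and Milgrom(1991)]{HM91}
Holmstr\"om, B. and Milgrom, P. (1991). Multitask principal--agent analyses: incentive contracts, asset ownership, and job design. \emph{Journal of Law, Economics, and Organization} 7.

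\bibitem[Itoh(1992)]{Itoh}
Itoh, H. (1992). Cooperation in hierarchical organizations: an incentive perspective. \emph{Journal of Law, Economics, and Organization} 8(2).

\bibitem[Karandikar(1995)]{Kar}
Karandikar, R.~L. (1995). On pathwise stochastic integration. \emph{Stochastic Processes and their Applications} 57(1).

\bibitem[Koo et~al.(2008)]{KSS}
Koo, H.~K., Shim, G. and Sung, J. (2008). Optimal multi-agent performance measures for team contracts. \emph{Mathematical Finance} 18(4).

\bibitem[Sannikov(2008)]{San}
Sannikov, Y. (2008). A continuous-time version of the principal--agent problem. \emph{Review of Economic Studies} 75(3).

\bibitem[Wilson(1968)]{Wil}
Wilson, R. (1968). The theory of syndicates. \emph{Econometrica} 36(1).

\end{thebibliography}

\end{document}
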